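# A Short Proof of the Convergence of Stochastic Approximations for Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Alber, Chidume and Li proved that projected stochastic approximations converge in mean square to the fixed point of a weakly contractive operator in a Hilbert space, with a rate along a subsequence. The setting is that a fixed point exists, the initial point is square integrable, the errors are unbiased with bounded variance, and a modulus of contraction is convex. We prove their theorem from first principles in about half a page. The proof lowers their constant to 1 and requires of the steps only that they tend to zero and have an infinite sum. With the constant 3, convexity of the modulus can be dropped. For square-summable steps and errors with bounded conditional first moments, we also give a short proof of their theorem on weak almost sure convergence for nonexpansive operators.

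**Keywords:** Hilbert Spaces; Stochastic Approximation; Weakly Contractive Operators; Nonexpansive Operators; Mean Square Convergence; Almost Sure Convergence

## 1. Introduction

Let $G$ be a closed convex subset of a real Hilbert space $H$, and let $T:G\to H$. The problem is to solve

$$x=Tx \tag{1.1}$$

when the values of $T$ are observed with random errors. Throughout, the solution set $N$ is nonempty, $x^*$ denotes a point of $N$, and $T$ is *nonexpansive*, that is, $\|Tx-Ty\|\le\|x-y\|$ on $G$.

**Definition 1.1.** Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\phi(0)=0$ and $\phi(\tau)>0$ for $\tau>0$. We call $T$ *weakly contractive of class $C_\phi$* if

$$\|Tx-Ty\|\le\|x-y\|-\phi(\|x-y\|),\qquad x,y\in G. \tag{1.2}$$

Applying (1.2) to two fixed points shows that $N=\{x^*\}$ for such a mapping. Its *modulus* $\psi(t)=\sqrt t\,\phi(\sqrt t)$ is an increasing homeomorphism of $[0,\infty)$.

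With $Pr_G$ the metric projection onto $G$, the algorithm of [1] is

$$x_{n+1}=Pr_G\big(x_n-\alpha_n(x_n-Tx_n+\xi_n)\big),\qquad x_1\in G. \tag{1.3}$$

The following two conditions are in force in every statement below. First, the steps $\alpha_n\ge0$ are deterministic, and

$$\alpha_n\to0,\qquad s_n:=\alpha_1+\dots+\alpha_n\to\infty. \tag{1.4}$$

Second, with $A_n=\sigma(x_1,\xi_1,\dots,\xi_{n-1})$, the errors satisfy

$$E[\xi_n\mid A_n]=0,\qquad E\|\xi_n\|^2\le C_1. \tag{1.5}$$

This covers the independent centred errors of [1]. (Their independence from $x_1$ is tacit there, and gives the identity $E(\xi_n,x_n-x^*)=0$ used in the proof.) Random vectors are understood to be strongly measurable.

The main result of [1], its Theorem 3.1, assumes that $T$ is weakly contractive, $\psi$ is convex, $E\|x_1-x^*\|^2<\infty$ and $\sum\alpha_n^2<\infty$. It asserts that $\lambda_n=E\|x_n-x^*\|^2\to0$ and that, for infinitely many $n$,

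$$\lambda_n\le C_0\,\psi^{-1}\Big(\frac1{2s_n}+C_1\alpha_n\Big),\qquad\text{where } C_0\ge\prod_{k=1}^\infty(1+8\alpha_k^2). \tag{1.6}$$

The proof in [1] expands the squared distance around $x_n$ and obtains a recurrence with leading term $(1+8\alpha_n^2)\lambda_n$. It then quotes a lemma of Alber and Shilman (see [2]). Convergence can also be derived from the recent general theory of Neri, Pischke and Powell [3, Proposition 2.11 and Theorem 3.4], which handles such factors by normalizing with their product and constructing a supermartingale.

We expand instead around the noiseless step $(1-\alpha_n)x_n+\alpha_nTx_n$. For large $n$ this is a convex combination, so the triangle inequality controls it and no factor appears. Then $\lambda_n$ falls by at least $\alpha_n/(2s_n)$ whenever the desired estimate fails, and this one observation gives both the estimate and the convergence. The complete proof consists of Lemmas 2.1 and 2.2 and the few lines after Theorem 3.1. It needs no infinite product, preliminary boundedness argument, martingale theorem or quoted recurrence lemma. The rest of the paper gives extensions and treats the almost sure results of [1].

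The individual devices are known. Separating a deterministic step from the noise goes back to Dvoretzky [4], and is used for Mann steps in [5, proof of Theorem 2.11]. The triangle inequality estimate is standard for deterministic weak contractions (see [6]). Dividing the indices into two classes is a method of Alber's, also used in [1, Theorem 3.7]. What we add to the main theorem is the observation that, in this order, these devices make the remaining machinery unnecessary.

## 2. Two Recurrent Inequalities

Fix $m$ such that $s_m>0$ and $\alpha_n\le1/2$ for all $n\ge m$. Put

$$y_n=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad \tau_n=\|x_n-x^*\|,\qquad \lambda_n=E\tau_n^2,$$

so that $x_{n+1}=Pr_G(y_n-\alpha_n\xi_n)$.

**Lemma 2.1.** *If $\lambda_1<\infty$, then all $\lambda_n$ are finite and*

$$\lambda_{n+1}\le E\|y_n-x^*\|^2+C_1\alpha_n^2. \tag{2.1}$$

**Proof.** The projection is nonexpansive and fixes $x^*$, so $\tau_{n+1}\le\|(y_n-x^*)-\alpha_n\xi_n\|$. Finiteness follows by induction, since $\|y_n-x^*\|\le(1+2\alpha_n)\tau_n$. Now square and take expectations. The cross term vanishes by (1.5), because $y_n$ is $A_n$-measurable. $\square$

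**Lemma 2.2.** *Let $h$ be an increasing homeomorphism of $[0,\infty)$, and let nonnegative numbers $\lambda_n$ satisfy*

$$\lambda_{n+1}\le\lambda_n-\alpha_nh(\lambda_n)+C_1\alpha_n^2,\qquad n\ge m. \tag{2.2}$$

*Then $\lambda_n\to0$, and for infinitely many $n$*

$$h(\lambda_n)\le\frac1{2s_n}+C_1\alpha_n. \tag{2.3}$$

**Proof.** Call $n\ge m$ *good* if (2.3) holds. At every other $n\ge m$, (2.2) gives

$$\lambda_{n+1}\le\lambda_n-\frac{\alpha_n}{2s_n}. \tag{2.4}$$

The series $\sum\alpha_n/s_n$ diverges (Abel–Dini), since for every $p$ we have $\sum_{k=p+1}^n\alpha_k/s_k\ge1-s_p/s_n\to1$. As $\lambda_n\ge0$, there must be infinitely many good indices.

For large $n$, let $k$ be the last good index before $n$. By (2.4), (2.2) and (2.3),

$$\lambda_n\le\lambda_{k+1}\le h^{-1}\Big(\frac1{2s_k}+C_1\alpha_k\Big)+C_1\alpha_k^2.$$

The right side tends to zero, because $k\to\infty$ as $n\to\infty$. $\square$

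## 3. Mean Square Convergence of the Approximations

**Theorem 3.1.** *Let $T$ be weakly contractive with convex modulus $\psi$, and let $E\|x_1-x^*\|^2<\infty$. Then the sequence (1.3) converges in mean square to the unique fixed point $x^*$, and for infinitely many $n$*

$$E\|x_n-x^*\|^2\le\psi^{-1}\Big(\frac1{2s_n}+C_1\alpha_n\Big). \tag{3.1}$$

**Proof.** Put $g_n=\tau_n-\|Tx_n-x^*\|$, so that $g_n\ge\phi(\tau_n)$ by (1.2). For $n\ge m$ the triangle inequality gives $\|y_n-x^*\|\le\tau_n-\alpha_ng_n\le\tau_n$. Multiplying these two upper bounds and using Lemma 2.1, we get

$$\lambda_{n+1}\le\lambda_n-\alpha_nE[\tau_ng_n]+C_1\alpha_n^2. \tag{3.2}$$

By Jensen's inequality, $E[\tau_ng_n]\ge E\psi(\tau_n^2)\ge\psi(\lambda_n)$. Apply Lemma 2.2 with $h=\psi$. $\square$

**Remark 3.2.** This proves [1, Theorem 3.1] in full. Indeed, $\sum\alpha_n^2<\infty$ implies $\alpha_n\to0$, and (3.1) implies (1.6) for every admissible $C_0$.

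Convexity of $\psi$ entered only through Jensen's inequality. Convexity of $G$ can take its place, by the device of subdividing a segment (compare Boyd and Wong [7]).

**Theorem 3.3.** *Let $T$ be weakly contractive with modulus $\psi$, convex or not, and let $E\|x_1-x^*\|^2<\infty$. Then the conclusions of Theorem 3.1 hold with the right side of (3.1) multiplied by $3$.*

**Proof.** We claim that for every $t>0$

$$\tau_ng_n\ge\frac{\psi(t)}{2t}\,(\tau_n^2-t). \tag{3.3}$$

This is clear if $\tau_n^2\le t$. Otherwise cut the segment $[x^*,x_n]\subset G$ into $k=\lfloor\tau_n/\sqrt t\rfloor\ge\tau_n/(2\sqrt t)$ equal pieces. Each has length at least $\sqrt t$. Adding (1.2) over the pieces gives $g_n\ge k\phi(\sqrt t)\ge\tau_n\psi(t)/(2t)$, which implies (3.3).

Taking expectations in (3.3) with $t=\lambda_n/3$ yields $E[\tau_ng_n]\ge\psi(\lambda_n/3)$; this bound is trivial if $\lambda_n=0$. By (3.2), Lemma 2.2 applies with $h(t)=\psi(t/3)$. $\square$

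The weakly sub-contractive mappings of [1] are covered by the same two lemmas.

**Theorem 3.4.** *Let $\psi$ be a continuous convex function on $[0,\infty)$ with $\psi(0)=0$ and $\psi(t)>0$ for $t>0$. Let $T$ be nonexpansive with*

$$(x-Tx,\,x-x^*)\ge\psi(\|x-x^*\|^2),\qquad x\in G,$$

*and let $E\|x_1-x^*\|^2<\infty$. Then the conclusions of Theorem 3.1 hold.*

**Proof.** The assumptions make $\psi$ an increasing homeomorphism of $[0,\infty)$ and force $N=\{x^*\}$. Put $r_n=\|x_n-Tx_n\|$ and $D_n=(x_n-Tx_n,x_n-x^*)$. From

$$\tau_n^2\ge\|Tx_n-x^*\|^2=\tau_n^2-2D_n+r_n^2$$

we get $r_n^2\le2D_n$. Hence, for $n\ge m$,

$$\|y_n-x^*\|^2=\tau_n^2-2\alpha_nD_n+\alpha_n^2r_n^2\le\tau_n^2-\alpha_nD_n\le\tau_n^2-\tfrac12\alpha_nr_n^2. \tag{3.4}$$

Jensen's inequality gives $ED_n\ge\psi(\lambda_n)$. By the first inequality in (3.4) and Lemma 2.1, Lemma 2.2 applies with $h=\psi$. $\square$

**Remark 3.5.** Theorem 3.4 contains Theorems 3.6 and 3.7 of [1]. The growth condition on $\psi$ in the latter, and the six cases in its proof, are not needed.

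## 4. Nonasymptotic Estimates of the Convergence Rate

On a finite interval of indices, the argument of Lemma 2.2 bounds each iterate. The bound has a different form from those of [1, Section 4], which we do not reprove.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.1 or 3.4. Let $m\le p<n$, and put $S=\sum_{k=p}^{n-1}\alpha_k$ and $\bar\alpha=\max_{p\le k<n}\alpha_k$. If $S>0$, then*

$$\lambda_n\le\psi^{-1}\Big(\frac{\lambda_p}{S}+C_1\bar\alpha\Big)+C_1\bar\alpha^2. \tag{4.1}$$

*Under the hypotheses of Theorem 3.3, the same holds with $3\psi^{-1}$ in place of $\psi^{-1}$.*

**Proof.** We have shown (2.2) with $h(t)=\psi(t)$ or $h(t)=\psi(t/3)$, respectively. Call $k\in[p,n)$ good if $h(\lambda_k)\le\lambda_p/S+C_1\bar\alpha$. At every other $k$ in this range, $\lambda_{k+1}\le\lambda_k-\alpha_k\lambda_p/S$. If no index is good, summation gives $\lambda_n\le0$. Otherwise the last good index $k$ satisfies $\lambda_n\le\lambda_{k+1}\le\lambda_k+C_1\bar\alpha^2$, and the bound follows. $\square$

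## 5. Almost Sure Convergence for Nonexpansive Mappings

We turn to [1, Theorem 5.3]. The closest recent result is that of Cortild, Cartis and Peypouquet [5, Theorem 2.13], for an iteration without projection and with a different noise model. Both proofs use a separate lemma on slowly varying sequences to show that $r_n=\|x_n-Tx_n\|\to0$.

We show directly that $r_n^3$ has summable increments. This is a discrete form of a device known in control theory in connection with Barbălat's lemma (see [8]). The last step of the proof is the classical argument of Browder and Opial (see [9]).

Two theorems of Doob [10] are used. A real martingale bounded below by an integrable random variable converges almost surely (a.s.). A nonnegative submartingale $Z_n$ satisfies $P(\sup_nZ_n>c)\le c^{-1}\sup_nEZ_n$ for $c>0$.

**Theorem 5.1.** *Let $T$ be nonexpansive with $N\ne\emptyset$. Suppose that $\sum\alpha_n^2<\infty$ and that $E[\|\xi_n\|\mid A_n]\le C_2$ for some constant $C_2$. Then, almost surely, $r_n\to0$ and $x_n$ converges weakly to a (random) point of $N$.*

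**Proof.** We may assume $\lambda_1<\infty$: keep the $A_n$, replace $x_1$ by $x^*$ on the event $\|x_1\|>R$, and let $R\to\infty$ through the integers.

Inequality (3.4) uses only nonexpansiveness, and holds with any point of $N$ in place of $x^*$. Together with Lemma 2.1 it gives $\lambda_{n+1}\le\lambda_n-\frac12\alpha_nEr_n^2+C_1\alpha_n^2$ for $n\ge m$, whence $\sum\alpha_nEr_n^2<\infty$. Therefore

$$\sum_n\Big(\alpha_nr_n^2\,(1+\|\xi_n\|)+\alpha_n^2\|\xi_n\|^2\Big)<\infty\quad\text{a.s.}, \tag{5.1}$$

because this series has finite expectation.

1\) *The distances to fixed points converge.* For $z\in N$ and $n\ge m$, expanding $\|y_n-z-\alpha_n\xi_n\|^2$ gives

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+e_n(z), \tag{5.2}$$

where

$$e_n(z)=\alpha_n^2\|\xi_n\|^2+2\alpha_n(\xi_n,x^*-y_n)+2(\alpha_n\xi_n,z-x^*).$$

The first terms are a.s. summable by (5.1). The partial sums of the second terms, starting at $m$, form a martingale. By (5.2) with $z=x^*$, it is bounded below by the integrable variable $-\tau_m^2-\sum\alpha_n^2\|\xi_n\|^2$, so it converges a.s. Finally, $\sum\alpha_n\xi_n$ converges a.s. in $H$, since for every $\varepsilon>0$ the maximal inequality gives

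$$P\Big(\sup_{n\ge p}\Big\|\sum_{k=p}^n\alpha_k\xi_k\Big\|>\varepsilon\Big)\le\frac{C_1}{\varepsilon^2}\sum_{k\ge p}\alpha_k^2\to0\qquad(p\to\infty).$$

From now on, fix an outcome at which these series and (5.1) converge. For every $z\in N$, the sequence $\|x_n-z\|^2+\sum_{k\ge n}e_k(z)$, $n\ge m$, is nonincreasing and bounded below. Hence $\|x_n-z\|$ converges. In particular, $x_n$ and $r_n\le2\tau_n$ are bounded.

2\) *The residuals tend to zero.* We have

$$d_n:=|r_{n+1}-r_n|\le2\|x_{n+1}-x_n\|\le2\alpha_n(r_n+\|\xi_n\|).$$

By (5.1) and the boundedness of $r_n$, both $\sum d_nr_n^2$ and $\sum d_n^2$ are finite. So the increments

$$|r_{n+1}^3-r_n^3|\le3d_n(r_n+d_n)^2\le6d_nr_n^2+6d_n^3$$

are summable, and $r_n$ converges. Its limit is zero, since $\sum\alpha_nr_n^2<\infty$ and $\sum\alpha_n=\infty$.

3\) *There is only one weak cluster point.* Let $u$ be the weak limit of a subsequence of $x_n$. Then $u\in G$, and $\|x_n-Tu\|\le r_n+\|x_n-u\|$. Squaring gives

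$$\|u-Tu\|^2+2(x_n-u,\,u-Tu)\le r_n^2+2r_n\|x_n-u\|.$$

Passing to the limit along the subsequence shows that $u\in N$. If $v$ is also a weak cluster point, then $\|x_n-u\|^2-\|x_n-v\|^2$ converges by 1), and hence so does $(x_n,u-v)$. Its limit equals both $(u,u-v)$ and $(v,u-v)$, so $u=v$. Thus the bounded sequence $x_n$ converges weakly to a point of $N$. $\square$

This also yields [1, Corollary 5.4].

**Corollary 5.2.** *If the hypotheses of Theorem 5.1 hold and $T$ is weakly contractive, then $\|x_n-x^*\|\to0$ a.s.*

**Proof.** By (1.2), $\phi(\tau_n)\le\tau_n-\|Tx_n-x^*\|\le r_n\to0$ a.s. Since $\phi$ is nondecreasing and positive away from zero, $\tau_n\to0$ a.s. $\square$
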